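# The Cost of Wrong Distance Predictions in Planar and Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent searches a graph for a hidden goal, guided by a learned prediction of each vertex's distance to it. Suppose that the goal is $D$ steps away and that $k$ predictions are wrong, by arbitrary amounts. Banerjee et al. (2023) showed that $O(D+k)$ steps suffice on trees of bounded degree, and asked whether this extends to other graphs. We show that it does not, and we determine the correct exponent for planar and, more generally, minor-free graphs of bounded degree. If the graph is revealed as the agent walks, a randomized algorithm takes $D+O(k^2\log k)$ expected steps. Every algorithm needs $\Omega(k^2/\log^2k)$ expected steps on some graph of treewidth two and degree three with $D=O(\log^2k)$. If the graph is known in advance, the optimal cost is $D+\Theta(k)$. This last result follows from a bound of $D+O(qk)$ that holds in every graph, where $q$ is the largest number of mutually equidistant vertices.

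## 1 Introduction

Goal-reaching agents are often steered by a learned value function that estimates the distance to the goal. When the estimates are exact, greedy descent follows a shortest path. Learned estimates make mistakes, however, and a single mistake can leave a greedy agent in a local minimum. A basic question is how the number of prediction mistakes translates into extra steps.

Banerjee et al. (2023) formalized this question in two settings. In *exploration*, the agent discovers the graph and the predictions as it moves. In *planning*, it knows both in advance. On trees, they proved that the extra cost is linear in the number of mistakes in both settings. They left exploration beyond trees open, and asked for planning guarantees on broader graph classes. Later bounds for general graphs depend on the magnitudes of the errors and on the number of vertices (DePavia et al., 2024). Neither work gives a bound in terms of the number of mistakes alone for planar graphs of bounded degree, a natural model of mazes and road maps.

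In this paper, we resolve both settings for these graphs, up to logarithmic factors in exploration. The main tool is the triangle inequality. If a vertex were close to the goal, then every vertex with a large enough prediction near it would be an overestimate. The hypotheses that survive this test form a family of balls with few overlaps. An excluded minor forces one of these balls to touch few others, and the agent searches around that ball.

Our contributions, stated for bounded degree, are the following:

- We give an exploration algorithm with expected cost $D+O(k^2\log k)$ on every class of graphs that excludes a fixed minor. It needs no knowledge of $k$, the degree, or the minor (Proposition 2).
- We prove a lower bound of $\Omega(k^2/\log^2k)$ for exploration at treewidth two (Proposition 3). The exponent is therefore exactly $2$ for planar graphs, bounded genus, and every fixed treewidth of at least two.
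- We show that planning costs $D+O(qk)$ in every graph, which gives the optimal $D+O(k)$ on all the classes above (Proposition 1).

## 2 Background

This section describes the search model, two graph parameters, and the published results that the proofs use.

### 2.1 Search with Predictions

Let $G$ be a finite, connected, undirected graph with unit edge lengths, distance $d$, and degrees at most $\Delta$, where $\Delta\ge2$. The agent starts at $v_0$ and recognizes the goal $g$ only by visiting it. Write $h(u)=d(u,g)$ and $D=h(v_0)$. Each vertex has a distinct identifier and an integer prediction $f(u)$. It is *correct* if $f(u)=h(u)$ and *wrong* otherwise. There are $k$ wrong vertices.

In planning, $G$ and $f$ are given. In exploration, visiting a vertex reveals its neighbors and their predictions. The cost is the number of edges traversed, and the *overhead* is the cost minus $D$.

As in potential-based shaping (Ng et al., 1999), give a step from $u$ to $u'$ the *shaped cost*
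$$1+h(u')-h(u)\in\{0,1,2\}.$$
These costs telescope, so their sum is exactly the overhead.

### 2.2 Minors and Equidistant Sets

Let $\delta\ge1$ be such that every simple minor of $G$ with $n$ vertices has at most $\delta n$ edges. One can take $\delta=3$ for planar graphs, $\delta=t$ for treewidth $t$, and $\delta=O(t\sqrt{\log t})$ for graphs with no $K_t$ minor (Kostochka, 1984; Thomason, 1984).

Let $q$ be the largest size of a vertex set whose pairwise distances are all equal.

### 2.3 Two Classical Results

**Cliques** (Motzkin & Straus, 1965). If a simple graph has no clique with more than $q$ vertices, then two independent draws from any distribution on its vertices are adjacent with probability at most $1-1/q$.

**Steiner trees** (Goemans & Williamson, 1995). Suppose that edge weights $x_e\ge0$ give total weight at least $1$ to every cut separating two vertices of a set $Z$. Then a tree that contains $Z$ and has at most $2\sum_e x_e$ edges can be found in polynomial time.

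## 3 Overhead of Wrong Predictions

We begin with a packing property of minor-free graphs. We then treat known graphs, unknown graphs, and the lower bound.

### 3.1 Touching Balls

Let $H$ be a connected subgraph of $G$. Let $U$ be a nonempty set of its vertices, with radii $\rho(u)\in\{0,\frac12,1,\frac32,\dots\}$. We say that $u$ and $u'$ *overlap* if $d_H(u,u')<\rho(u)+\rho(u')$, and *touch* if equality holds.

**Observation 1.** *If all radii are positive and no two distinct members of $U$ overlap, then at most $\Delta\delta|U|/2$ pairs touch. In particular, $q\le\Delta\delta+1$.*

**Proof:** Subdivide each edge of $H$ into two edges of length $\frac12$. The open balls $\{z:d_H(u,z)<\rho(u)\}$ are connected and pairwise disjoint.

If $u$ and $u'$ touch, some vertex $z$ is at distance $\rho(u)$ from $u$ and $\rho(u')$ from $u'$. This vertex is adjacent to both balls. It lies in no ball, since that would create an overlap. Add each such $z$ to a uniformly random one of the at most $\Delta$ balls adjacent to it. Each touching pair of balls then becomes adjacent with probability at least $2/\Delta$.

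Each enlarged ball is connected and contains an original vertex. Removing the subdivision vertices therefore leaves disjoint connected sets of $H$ and preserves the adjacencies between them. Contracting these sets gives a minor of $G$, so at most $\delta|U|$ pairs are adjacent. This proves the first claim.

For an equidistant set of size $q$, take each radius to be half the common distance. Then $\binom q2\le\Delta\delta q/2$. ∎

The next bound allows some overlap. Its proof uses the sampling method of Clarkson and Shor (1989).

**Observation 2.** *Let $B\ge 1$. If each member of $U$ overlaps at most $B$ members, counting itself, then some member overlaps or touches at most $9\Delta\delta B$ members.*

**Proof:** Suppose first that $\rho(u)=0$ for some $u$. Group the other members $u'$ with $d_H(u,u')\le\rho(u')$ by the first edge of a shortest path from $u$ to $u'$. Any two members of a group overlap, so each group has size at most $B$. Thus $u$ overlaps or touches at most $\Delta B+1$ members.

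Otherwise, sample each member independently with probability $p=1/(4B)$, and keep those that overlap no other sampled member. A touching pair is kept with probability at least $p^2(1-2Bp)=p^2/2$. By Observation 1, the expected number of kept touching pairs is at most $\Delta\delta p|U|/2$. Hence $U$ has at most $4\Delta\delta B|U|$ touching pairs. Some member therefore touches at most $8\Delta\delta B$ others, and it overlaps at most $B$. ∎

### 3.2 Known Graphs

We use the planning algorithm of Banerjee et al. (2023) with a new analysis. Let
$$Z_B=\{z:\ f(u)\ne d(u,z)\text{ for at most }B\text{ vertices }u\}.$$
Consider these nested sets for $B=0,1,2,4,\dots$. The agent walks to a vertex $z_0$ of the first nonempty one. For that set and each later one, it tours a Steiner tree of the set and returns to $z_0$.

**Proposition 1.** *On every graph, this algorithm has overhead $O(qk)$, which is $O(\delta\Delta k)$.*

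**Proof:** We show that $Z=Z_B$ has a Steiner tree with at most $24qB$ edges. Assume $|Z|\ge2$. For distinct $a,b\in Z$, let
$$W(a,b)=\{u:d(u,a)\ne d(u,b)\}.$$
At each such $u$, the prediction disagrees with one of the two distances. So $|W(a,b)|\le2B$.

If $u$ is strictly closer to $a$ than to $b$, then so is every vertex on a shortest path from $u$ to $a$. The same holds with $a$ and $b$ exchanged. Moreover, a shortest path from $a$ to $b$ has at most one vertex outside $W(a,b)$. Hence $W(a,b)$ lies in a tree with at most $2B$ edges, and $Z$ has diameter at most $2B$. Joining this tree to $z_0$ gives a tree $T_{ab}$ with at most $4B$ edges.

We claim that some distribution on pairs $(a,b)$ satisfies
$$\Pr[z\in W(a,b)]\ge\frac1{3q}\qquad\text{for all }z\in Z. \tag{1}$$
By the minimax theorem, it suffices to fix a distribution $\mu$ on $Z$ and show that $p=\max_{a,b}\mu(W(a,b))$ is at least $1/(3q)$.

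Let $F(z)$ be a most likely value of $d(a,z)$ for $a\sim\mu$. For independent $a,b,z\sim\mu$,
$$\Pr[d(a,z)\ne F(z)]\le\Pr[d(a,z)\ne d(b,z)]\le p.$$
Also $\Pr[a=z]\le\max_z\mu(z)\le p$, because $z\in W(z,b)$ for every $b\ne z$.

Join distinct $a,z\in Z$ when $F(a)=d(a,z)=F(z)$. Two draws from $\mu$ are joined with probability at least $1-3p$. Every clique of this graph is equidistant, so the Motzkin–Straus bound gives $1-3p\le1-1/q$. This proves (1).

Set $x_e=3q\Pr[e\in T_{ab}]$. A cut that separates two vertices of $Z$ separates $z_0$ from some $z\in Z$, so it has weight at least $1$ by (1). Since $\sum_ex_e\le12qB$, the required Steiner tree exists.

The goal belongs to $Z_B$ once $B\ge k$, so the last value of $B$ is at most $2k$. Reaching $z_0$ costs at most $D+d(g,z_0)\le D+4k$. The tours cost at most $\sum_B48qB\le192qk$. ∎

Banerjee et al. (2023) prove an $\Omega(\Delta k)$ lower bound for planning on trees. Proposition 1 is therefore optimal in both $\Delta$ and $k$ on planar graphs, and on every proper minor-closed class that contains the trees.

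### 3.3 Unknown Graphs

Our main upper bound is the following.

**Proposition 2.** *There is a randomized exploration algorithm, given none of $k$, $\Delta$ and $\delta$, whose overhead is zero if $k=0$ and otherwise has expectation*
$$O\big(\delta\,\Delta^4k^2\log(\Delta k)\big).$$

We describe the algorithm, show that each of its rounds makes progress, and then bound its cost.

#### 3.3.1 Descents and Light Vertices

Let $N$ consist of the wrong vertices and their neighbors. Put $K=|N|$, so $k\le K\le(\Delta+1)k$.

**Definition 1.** An edge is a *jump* if the predictions at its ends differ by at least $2$. A vertex $u$ is *terminal* if it is incident to a jump or has no neighbor with prediction $f(u)-1$. Otherwise, $\pi(u)$ is the neighbor with prediction $f(u)-1$ that has the smallest identifier. The *descent* of $u$ is the path $u,\pi(u),\pi^2(u),\dots$, ending at its first terminal vertex.

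Every terminal vertex other than $g$ lies in $N$. A descent step between correct vertices decreases $h$ by one, so its shaped cost is zero.

Let $H$ be the graph formed by the visited vertices and all edges incident to them. A vertex is *settled* if its whole descent has been visited. In particular, a visited terminal vertex is settled.

The algorithm *marks* some settled vertices, and marks a vertex only after all its neighbors are settled. A settled, unmarked vertex is *active*. Once some vertex is settled, an active vertex exists until the goal is found. Otherwise the settled set would be closed under adjacency and would contain $g$.

**Definition 2.** Fix a budget $B$. For $x\in V(H)$ and an integer $\theta$, let
$$S_\theta(x)=\{u\in V(H):\ d_H(x,u)<f(x)+f(u)-\theta\}.$$
The vertex $x$ is *$\theta$-light* if $|S_\theta(x)|\le B$.

The agent can compute lightness. The analysis also uses the function $\sigma=f+h$, which the agent does not know. Note that $\sigma$ never increases along a descent.

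**Observation 3.** *If $B\ge k$ and $\sigma(x)\le\theta$, then $x$ is $\theta$-light.*

**Proof:** For $u\in S_\theta(x)$, the triangle inequality gives
$$h(u)\le h(x)+d_H(x,u)<\sigma(x)+f(u)-\theta\le f(u).$$
So every vertex of $S_\theta(x)$ is wrong. ∎

#### 3.3.2 Algorithm

The algorithm runs in *phases* with $B=1,2,4,\dots$, and stops whenever it visits $g$. Each phase is a sequence of *epochs*.

An epoch starts at the agent's current vertex $b$, with all earlier visits and marks forgotten. The agent first follows the descent of $b$, and then performs *rounds*. In the epoch's *visit tree*, the parent of a vertex is the vertex from which it was first entered. When a vertex at depth $8B$ in this tree is visited, the epoch ends immediately and the next one begins. The phase ends after $B$ rounds in total, counting interrupted rounds.

A round has four steps. All sets in it are computed at the start of the round.

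1. **Level.** Let $\theta$ be the least integer for which some active vertex is $\theta$-light. If $|V(H)|\le B$, there is no least such integer, and we take any $\theta$ with $S_\theta(x)=V(H)$ for all $x$. Let $X$ be the set of active $\theta$-light vertices. For $x\in X$, let
$$C(x)=\{x'\in X:\ d_H(x,x')\le f(x)+f(x')-\theta\}.$$

2. **Choice.** If some active vertex has $2f<\theta$, call it $y$ and omit step 3. Otherwise, choose $y\in X$ to minimize $|C(y)|$, breaking ties by smaller $f(y)$. In either case, walk to $y$ along the visit tree.

3. **Sweep.** Consider the visited vertices that are marked or belong to $S_\theta(y)\cup C(y)$. Let $A$ be the component of $y$ in the subgraph they induce. Tour a spanning tree of $A$, and *probe* each vertex adjacent to $A$ once. Stop early after the first *long* probe. Return to $y$.

4. **Marking.** For each neighbor of $y$, follow its whole descent and come back. Then mark $y$.

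To probe $w$, the agent steps to $w$ and draws a fresh $L\in\{1,\dots,B\}$ with
$$\Pr[L\ge j]=1/j.$$
It follows the descent of $w$ until its current vertex is settled, with one exception. If, after exactly $L$ descent steps, the current vertex is unsettled and has $2f>\theta$, it gives up. In both cases it then retraces its steps. The probe is *long* if it makes more than $L$ descent steps.

**Observation 4.** *Every sweep has $|A|\le11\Delta\delta B$.*

**Proof:** Give $x\in X$ the radius $f(x)-\theta/2$, which is nonnegative by step 2. The members of $X$ that overlap $x$ lie in $S_\theta(x)$, so there are at most $B$ of them. Observation 2 and the choice of $y$ give $|C(y)|\le9\Delta\delta B$. Finally, $|S_\theta(y)|\le B$, and at most $B$ vertices are marked. ∎

#### 3.3.3 Progress

For an epoch that starts at $b$, let
$$N_b=\{u\in N:|h(u)-h(b)|\le9B\}.$$
Give each vertex of $N_b$ three tokens. They are collected when the vertex becomes visited, settled, and marked, respectively. If the goal is found or the depth limit is reached, all remaining tokens of the epoch are collected at once.

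**Observation 5.** *If $B\ge k$, then each round collects at least one token in expectation, conditioned on the history before it.*

**Proof:** If $y\in N$, the round collects the marking token of $y$. This covers the case $2f(y)<\theta$. Indeed, that case cannot occur when $|V(H)|\le B$, since then $y\in S_\theta(y)$. When $|V(H)|>B$, a correct $y$ would have $\sigma(y)=2f(y)<\theta$, and Observation 3 would contradict the minimality of $\theta$.

Now assume $y\notin N$, so the sweep takes place. The vertex $y$ is not terminal, and both $y$ and $\pi(y)$ are correct. Choose a shortest path
$$y=x_0,\quad x_1=\pi(y),\quad x_2,\ \dots,\ g.$$
Statuses below refer to the start of the round. Let $w=x_\tau$ be the first vertex of this path that is either unvisited, or unsettled with $\sigma(w)\le\theta$. It exists because $g$ is unvisited. We have $\tau\ge2$ because $x_0$ and $x_1$ are settled. For $t\le\tau$,
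$$d_H(y,x_t)=t,\qquad h(x_t)=f(y)-t,\qquad \sigma(x_t)=f(y)+f(x_t)-t. \tag{2}$$

*The vertex $w$ is adjacent to $A$.* Let $t<\tau$, so $x_t$ is visited. By (2), $x_t\in S_\theta(y)$ exactly when $\sigma(x_t)>\theta$. Suppose instead that $\sigma(x_t)\le\theta$. Then $|V(H)|>B$, and $x_t$ is settled by the definition of $\tau$. If $x_t$ is unmarked, Observation 3 and the minimality of $\theta$ give $\sigma(x_t)=\theta$ and $x_t\in X$. By (2), this means $x_t\in C(y)$. Thus $x_0,\dots,x_{\tau-1}$ all belong to $A$.

*Visited vertices of the path that are not overestimated are marked.* Precisely, we claim:
$$\text{if }1\le t\le\tau,\ x_t\text{ is visited, and }f(x_t)\le h(x_t),\text{ then }x_t\text{ is marked.} \tag{3}$$

Such a vertex satisfies $f(x_t)+d_H(y,x_t)\le f(y)$. The triangle inequality then gives $S_\theta(x_t)\subseteq S_\theta(y)$. If $x_t$ were active, it would belong to $X$, and the same inequality would give $C(x_t)\subseteq C(y)$. Since $f(x_t)<f(y)$, this contradicts the choice of $y$.

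It therefore suffices to show that $x_t$ is settled. This holds for $t=1$. For $t\ge2$ we use induction. If $f(x_{t-1})\le h(x_{t-1})$, then $x_{t-1}$ is marked, so its neighbor $x_t$ is settled. Otherwise
$$f(x_{t-1})\ge h(x_{t-1})+1\ge f(x_t)+2.$$
Then $x_t$ is a visited terminal vertex, so it is settled. This proves (3).

Next we find an integer $j\in[1,B]$ and $j$ uncollected tokens, all of which the round collects if $w$ is probed with $L\ge j$.

*Case I: $w$ is unvisited.* Its neighbor $x_{\tau-1}$ is unmarked, and is therefore wrong by (3). Hence $w\in N_b$. Take $j=1$ and the visiting token of $w$.

*Case II: $w$ is visited and unsettled, and $\sigma(w)\le\theta$.* By (3), $w$ is wrong. The unsettled vertices with $2f>\theta$ on the descent of $w$ form a prefix of that descent. Each satisfies $f+h\le\theta<2f$, so each is wrong. Let $Q$ consist of $w$ and this prefix, and let $j=|Q|\le k\le B$. All of $Q$ lies within distance $9B$ of $b$, so $Q\subseteq N_b$. A probe with $L\ge j$ does not give up. It either settles all of $Q$ or is interrupted, and in both cases the $j$ settling tokens are collected.

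Conditioned on the sweep reaching $w$, the fresh draw of $L$ yields at least $j\cdot(1/j)=1$ token in expectation. If the round is interrupted before that, the same tokens are collected anyway.

The remaining possibility is that an earlier long probe stopped the sweep. That probe settled a previously unsettled vertex $u$ with $2f(u)\le\theta$. We claim that no vertex on the descent of $u$ was settled at the start of the round. The first such vertex would have $2f<\theta$, so by step 2 it would be marked. Its predecessor would then have been settled too, a contradiction. Hence the terminal vertex of this descent was first visited in this round. It lies in $N_b$ and yields a token. ∎

#### 3.3.4 Total Cost

**Proof of Proposition 2:** If $k=0$, the opening descents follow a shortest path to $g$. Assume $k\ge1$.

*Cost of a phase.* During an epoch the agent stays within distance $8B$ of $b$. The correct vertices on a descent have distinct values of $h$. So any part of a descent followed within the epoch has at most $16B+1+k$ vertices.

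In a round, reaching $y$ takes at most $16B$ steps. The marking step and the one possible long probe take $O(\Delta(B+k))$ steps. There are at most $\Delta|A|$ other probes. Each takes at most $2(L+1)$ steps, and $\mathbb E[L]\le1+\ln B$. By Observation 4, the expected length of a round is
$$O\big(\delta\Delta^2B\log(2B)+\Delta k\big).$$

Outside rounds, the agent follows opening descents. Consecutive opening descents join into a single descent, whose shaped cost is at most $4k$. A phase has at most $B+1$ such stretches. Conditioned on being started, a phase therefore has expected shaped cost
$$O\big(\delta\Delta^2B^2\log(2B)+\Delta Bk\big). \tag{4}$$

*Success of a phase.* Suppose $B\ge120K$. Each edge of a visit tree is either a descent step or a *side step*, meaning a step from $A$ or from $y$ to a neighbor. A side step starts at a vertex visited before the current round. Hence a path from the root of the visit tree contains at most one side step per round.

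Consider the tree path of length $8B$ that ends an epoch. It has at most $B$ side steps, and at most $2k\le B$ descent steps with a wrong endpoint. Each remaining step decreases $h$. So $h$ drops by at least $4B$ from the start of one epoch to the start of the next.

It follows that each vertex belongs to $N_b$ for at most five epochs of the phase. The phase thus collects at most $15K$ tokens. By Observation 5, its expected number of rounds is at most $15K$. By Markov's inequality, it uses all $B$ rounds with probability at most $1/8$, whatever happened earlier.

*Summation.* Let $B_0<240K$ be the first budget that is at least $120K$. The phase with budget $2^iB_0$ is started with probability at most $8^{-i}$. Summing (4) over all phases gives expected overhead $O(\delta\Delta^2K^2\log(2K))$. The proposition follows from $K\le(\Delta+1)k$. ∎

### 3.4 Lower Bound

We now show that the quadratic dependence is necessary. The instance consists of many similar blocks. One block contains the goal. Each of the others contains a hidden shortcut that makes almost all its predictions correct, and finding either the goal or a shortcut takes about $k$ steps per block.

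**Proposition 3.** *For every sufficiently large $k$ and every randomized exploration algorithm, there is an instance on which the expected cost is $\Omega(k^2/\log^2k)$. The instance has treewidth two, maximum degree three, at most $k$ wrong predictions, and $D=O(\log^2k)$.*

**Proof:** Let $\kappa$ be a large integer, and set
$$m=2^\kappa,\qquad \gamma=\kappa+\lceil\log_2\kappa\rceil,\qquad c=2^\gamma=\Theta(m\kappa).$$
All trees below are complete binary trees. A *stretched* tree has each edge replaced by a path of length $2\kappa$.

*The base graph.* It has three kinds of parts.

- The *hub* is a tree of depth $\kappa$ with root $v_0$ and leaves $t_1,\dots,t_m$.
- *Block $j$* has a *lower tree* of depth $\gamma$ rooted at $t_j$. It also has two stretched copies of this tree, the *upper tree* and the *pendant tree*. Each lower leaf is joined to the corresponding upper leaf by a *link*, a path of length $6\kappa+1$. A further vertex $s_j$ is adjacent to the roots of the upper and pendant trees.
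- The *highway* is a tree of depth $\kappa$ whose root is adjacent to $v_0$. Its $j$th leaf is joined to $s_j$ by a *leg*, a path whose length $\ell$ is fixed below.

Without the pendant trees, this graph is series-parallel. Indeed, at both scales it consists of two copies of a binary tree whose corresponding leaves are joined by series-parallel graphs. So the base graph has treewidth two, and is in particular planar. Its maximum degree is three.

*The predictions.* On the union of the hub, lower trees, links and upper trees, let the *level* $\lambda$ be the distance from $v_0$ within that union. Each edge of the union changes the level by exactly one. The upper roots have level
$$J=\kappa+\gamma+(6\kappa+1)+2\kappa\gamma.$$
Set
$$\ell=J-3\kappa,\qquad \lambda(s_j)=J+1-4\kappa=\ell+1-\kappa,\qquad D=\ell+\kappa+2+2\kappa\gamma.$$
On pendant tree $j$, let $\lambda$ equal $\lambda(s_j)$ plus the distance from $s_j$. Define $f=D+\lambda$ on the hub and the blocks, and $f=0$ on the remaining vertices.

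*The random instance.* Number the vertices of a link $0,\dots,6\kappa+1$ from its lower end. To *shorten* the link, delete vertices $\kappa+1,\dots,5\kappa$ and join vertex $\kappa$ to vertex $5\kappa+1$. This shortcut saves $4\kappa$ steps and preserves the treewidth and the degree bound. The remaining vertices keep their identifiers, levels and predictions.

Choose a block $i$ uniformly, and place $g$ at a uniform leaf of its pendant tree. In every other block, shorten one link, chosen independently and uniformly.

*True distances.* Let $G'$ be the union of the hub and the blocks other than $i$. We claim that
$$h(u)=D+d_{G'}(v_0,u)\qquad\text{for all }u\in G'. \tag{5}$$
Call the right side $\psi(u)$. The subgraph $G'$ meets the rest of the graph at $v_0$, at $t_i$, and at the vertices $s_j$ with $j\ne i$. At these vertices $\psi$ equals $D$, $D+\kappa$, and $D+\ell+1-\kappa$, respectively.

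The goal is $2\kappa\gamma+1$ steps from $s_i$. Outside $G'$, the distance from $s_i$ is $\ell+\kappa+1$ to $v_0$, is $J+1-\kappa$ to $t_i$, and is at least $2\ell+2$ to each $s_j$. So a path from $g$ has length at least $\psi$ at the vertex where it first meets $G'$.

After that, each edge of $G'$ changes $\psi$ by at most one. An excursion outside $G'$ between distinct meeting vertices contains a whole leg, so it has length at least $\ell$, while it changes $\psi$ by at most $\ell$. Hence $h\ge\psi$ on $G'$. The route through the highway and $v_0$ attains equality, which proves (5). In particular, $h(v_0)=D=O(\kappa^2)$.

*Number of errors.* By (5), a vertex $u$ of $G'$ is correct exactly when $d_{G'}(v_0,u)=\lambda(u)$. This holds on the hub. For $j\ne i$, it also holds at $s_j$ and throughout pendant tree $j$, because of the shortcut.

Any other vertex $u$ of block $j\ne i$ has a path of length at most $\lambda(u)$ from $v_0$. A path shorter than $\lambda(u)$ must cross the shortcut upward. If it takes $z$ steps that lower the level, its length is $\lambda(u)-4\kappa+2z$, so $z<2\kappa$. Thus a wrong $u$ lies on the path from the shortcut to the upper root, or inside one of the $\gamma$ stretched edges that branch from this path. There are $O(\kappa^2)$ such vertices per block.

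Block $i$ has $O(c\kappa)$ vertices, and the highway with its legs has $O(m\ell)$. Even if all these are wrong, the total number of errors is $O(m\kappa^2)$.

*Cost of searching.* The agent *tests* a link by visiting its vertex $\kappa$ or $5\kappa+1$. It tests a pendant leaf by visiting it. Test vertices of different items are at least $2\kappa$ apart, and at least $2\kappa$ from $v_0$. Put $n=\lfloor mc/10\rfloor$. In its first $2\kappa n$ steps, the agent tests at most $n$ items.

Fix a deterministic algorithm. Run it for $2\kappa n$ steps on a *reference graph* that has no goal and has one random shortened link in every block. We obtain our instance by choosing $i$ and $g$ independently of the reference graph and restoring the shortened link of block $i$. The two runs agree until the agent tests that link or the leaf $g$.

In the reference run, at most $2n/c$ blocks receive $c/2$ or more link tests. While fewer than $c/2$ links of a block have been tested, a new test finds its shortcut with conditional probability at most $2/c$. So the expected number of shortcuts found is at most $4n/c$.

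The reference run is independent of $i$ and $g$. It therefore tests the shortcut of block $i$ or the leaf $g$ with probability at most
$$\frac{4n}{mc}+\frac{n}{mc}\le\frac12.$$
The expected cost on our instance is thus at least $\kappa n=\Omega(m^2\kappa^2)$. By averaging, every randomized algorithm has this expected cost on some fixed instance.

Finally, take the largest $\kappa$ for which the error bound $O(m\kappa^2)$ is at most $k$. Then $m\kappa^2=\Theta(k)$ and $\kappa=\Theta(\log k)$, so $m^2\kappa^2=\Theta(k^2/\log^2k)$. ∎

Since $D=O(\log^2k)$, allowing a constant factor in front of $D$ does not avoid this lower bound.

## 4 Related Work

The model is due to Banerjee et al. (2023). For trees, they obtain exploration cost $(1+\varepsilon)D+O(\Delta k/\varepsilon)$ and planning cost $D+O(\Delta k)$. For planning in doubling dimension $\alpha$, they obtain $D+2^{O(\alpha)}k^2$ and conjecture a linear dependence on $k$. The sets $Z_B$ and the strategy of touring them are theirs. Our contribution to planning is the bound on the tours in terms of $q$, which covers planar graphs even though these can have unbounded doubling dimension. It also yields their conjectured bound. A ball of radius $R$ is covered by $4^\alpha$ balls of radius $R/4$, so $q\le4^\alpha$.

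DePavia et al. (2024) explore arbitrary weighted graphs. Their overhead is at most the total underestimation plus the number of vertices times the largest overestimation. By contrast, Proposition 2 depends on neither the number of vertices nor the sizes of the errors. They also prove planning overhead $O(\beta k)$ for graphs that embed in a path or cycle with distortion $\beta$. Such graphs have $q=O(\beta)$, so Proposition 1 includes this result.

Other forms of advice include noisy directions in trees (Boczkowski et al., 2021), approximate Euclidean distances (Cabello & Giannopoulos, 2024), predicted target locations (Dinitz & Dong, 2026), and predicted subtree sizes (Cosson et al., 2026). These works use different error models.

Several of our tools have close relatives elsewhere. Observation 1 resembles the edge bounds for map graphs (Chen et al., 2002). The minimax step behind (1) is similar in spirit to bounds on fractional domination in digraphs (Harutyunyan et al., 2018). The distribution of $L$ spends equal effort on each scale, as do the restart schedules of Luby et al. (1993).

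## 5 Conclusion

On planar and minor-free graphs of bounded degree, $k$ wrong distance predictions cost $\Theta(k)$ extra steps when the graph is known, and $k^2$ extra steps up to logarithmic factors when it is not. The quadratic cost already appears at treewidth two, so the linear exploration guarantee for trees does not extend to planar graphs. Our exploration bounds differ by a factor of $O(\log^3k)$, and we have not optimized their dependence on $\Delta$ and $\delta$. Closing these gaps and removing the randomness from the probes are natural next steps.
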